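# Holomorphic Neural Networks up to the Boundary: Sharp Rates and Exponential Convergence at Corner Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Calafà, Hovad, Engsig-Karup and Andriollo showed that shallow networks with an entire non-polynomial activation approximate holomorphic functions on compact subsets of a simply-connected domain. Under the same assumption on the activation, we prove error bounds on the closure of a polygon for functions with boundary singularities. With one hidden layer of $N$ units, the rate depends on the position of the singularity in the convex hull. For order $\alpha$ and interior angle $\omega$, it is $\exp(-\sqrt{2\pi(\pi-\omega)\alpha N})$, up to powers of $N$, at a corner of a convex polygon. It is $N^{-\alpha-1/2}$ at a flat point on the boundary of the hull, and $N^{-\alpha(2-\omega/\pi)}$ inside the hull. All three rates are sharp for the exponential activation with arbitrary complex weights. Depth removes the dependence of the rate on convexity: networks of width five converge exponentially in the number of parameters on every polygon, without singular enrichment. This covers plane elasticity with piecewise analytic boundary data.

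**Keywords:** Complex-valued neural networks · Corner singularities · Exponential sums · Linear elasticity

## 1 Introduction

Stress analysis is often most important where the solution is least regular, at corners and at points where the boundary conditions change type. In plane elasticity these points are branch points of the Kolosov–Muskhelishvili potentials [1].

Calafà et al. [2] proposed to learn the potentials with physics-informed holomorphic neural networks (PIHNNs). Their Theorem 1 states that, for an entire non-polynomial $\phi$, the functions

$$F(z)=\sum_{j=1}^N a_j\phi(b_jz+c_j) \tag{1}$$

approximate any holomorphic function on compact subsets of a simply-connected domain. It gives no rate and does not reach the boundary, where training takes place. The authors identify singularities as the likely main weakness of the method, and recent work adds known singular functions to the network by hand [3, 4]. Park and Wojtowytsch [5], following an argument of Mhaskar [6], showed that the networks (1) have the same closure as the polynomials. This gives convergence up to the boundary, but at a corner polynomials converge only algebraically.

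Faster rates are known for other approximants. Rational functions converge root-exponentially at branch points, and in general no faster [7]. This is the basis of lightning solvers [8, 9, 10]. Reciprocal-log approximations converge exponentially or nearly so, but take the logarithm as given [11]. For real ReLU networks, Marcati et al. [12] obtained $H^1$ accuracy $\varepsilon$ in polygons with $O(|\log\varepsilon|^5)$ parameters. Exponential sums have been studied mostly on the real line. There, root-exponential rates go back at least to [13], and the sharp rate for $t^{-\beta}$ on $[1,\infty)$ was obtained in [14]. Maiorov, improving on Ismagilov, found the $N$-term trigonometric rate $N^{-3/2}$ for $|\sin x|$; see [15].

In this work we determine what holomorphic networks themselves achieve at corners. Theorem 1 gives upper bounds for (1) with every admissible activation. It also gives matching lower bounds for $e^z$, the activation used in [2]. Theorem 2 shows that deep networks reach uniform accuracy $\varepsilon$ with $O(|\log\varepsilon|)$ parameters, whereas rational functions need degree of order $|\log\varepsilon|^2$. To our knowledge both results are new.

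Section 2 introduces the target functions. Section 3 contains the two approximation theorems. Section 4 applies them to the L-shaped domain and to plane elasticity.

## 2 Setting: holomorphic functions with corner singularities

Let $\Omega$ be the interior of a simple polygon, $K=\overline\Omega$, and $\widehat K$ the convex hull of $K$. Fix distinct points $w_1,\dots,w_p\in\partial\Omega$ with interior angles $\omega_k\in(0,2\pi)$; the value $\pi$ is allowed. Choose coordinates $\zeta_k=e^{-i\theta_k}(z-w_k)$ and a small $r>0$ such that the discs $|\zeta_k|\le2r$ are disjoint and meet $K$ exactly in the sectors $|\arg\zeta_k|\le\omega_k/2$. Put $d(z)=\min\{1,|z-w_1|,\dots,|z-w_p|\}$.

When one point is considered, we drop its index and use $\zeta$ as the variable. We write $\|\cdot\|_K$ for the supremum norm. Positive constants $c,C$ may depend on the domain and the target, but not on the size parameters $N,L,m$.

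For shallow networks, the targets are

$$g=H+\sum_{k=1}^p g_k,\qquad g_k=\int_0^r\frac{\varrho_k(s)}{s+\zeta_k}\,ds,\qquad |\varrho_k(s)|\le Cs^{\alpha_k},\quad\alpha_k>0, \tag{2}$$

where $H$ is holomorphic near $K$. By Cauchy's formula, this includes every function that is holomorphic near $K\setminus\{w_1,\dots,w_p\}$ and continues boundedly to discs slit along the exterior bisectors, with jumps $O(s^{\alpha_k})$. This decomposition is the one used in [8]. The order $\alpha_k$ is *exact* if $s^{-\alpha_k}\varrho_k(s)$ has a non-zero limit as $s\to0$. Examples are $\zeta^\alpha$ for non-integer $\alpha$ and $\zeta^\alpha\log\zeta$ for integer $\alpha$.

For deep networks we use corner expansions. An *exponential polynomial of order at most $n$* is a function $\sum_jP_j(y)e^{\lambda_jy}$ with $\sum_j(1+\deg P_j)\le n$. Let $A$ be holomorphic in a left half-plane. We call $A$ *expandable* if there are $A_\infty\in\mathbb C$, $\beta>0$ and, for all large $m$, exponential polynomials $Q_m$ of order at most $Cm$ such that, for every $R>0$,

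$$\begin{aligned}|Q_m(y)|&\le e^{C_Rm}&&\text{for }|y|\le R,\\ |A(y)-A_\infty|+e^m|A(y)-Q_m(y)|&\le C_Re^{\beta\operatorname{Re}y}&&\text{for }\operatorname{Re}y\le-C_R,\ |\operatorname{Im}y|\le R.\end{aligned} \tag{3}$$

With $\zeta=e^y$, examples are convergent power series in $\zeta^{\pi/\omega}$, and the functions $h(\zeta)\zeta^\lambda\log^l\zeta$ with $\operatorname{Re}\lambda>0$ and $h$ holomorphic near $0$.

We will use the Bernstein–Walsh theorem [16] in the following form. For every open $U\supset K$ and every bounded holomorphic $H$ on $U$,

$$\inf_{\deg P<n}\|H-P\|_K\le C_Ue^{-c_Un}\sup_U|H|. \tag{4}$$

## 3 Holomorphic Neural Networks

Throughout, $\phi$ is entire and not a polynomial. Let $E_N^\phi(g)$ be the infimum of $\|g-F\|_K$ over the networks (1). Let $\mathcal N_{L,5}(\phi)$ be the set of fully-connected networks $\mathbb C\to\mathbb C$ with $L$ hidden layers of five units and an affine output layer. These have fewer than $30L$ complex parameters.

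We first observe that every admissible activation can reproduce the exponential with a single unit.

**Lemma 1.** *The function $e^z$ is a locally uniform limit of functions $a\phi(bz+c)$. Every exponential polynomial of order at most $N$ is a locally uniform limit of networks (1).*

*Proof.* By the Wiman–Valiron theorem [17], there are points $z_n\neq0$ with $\phi(z_n)\ne0$ and integers $\nu_n\to\infty$ such that

$$\phi(z)=(1+o(1))(z/z_n)^{\nu_n}\phi(z_n)\quad\text{uniformly for }|z-z_n|\le|z_n|\nu_n^{-2/3}.$$

Hence $\phi(z_n+z_nz/\nu_n)/\phi(z_n)\to e^z$. Moreover, $P(z)e^{\lambda z}$ is a limit of sums of $1+\deg P$ exponentials, by divided differences in $\lambda$. ∎

### 3.1 Approximation theorem for one hidden layer

Call $w_k$ *flat* if $w_k\in\partial\widehat K$ and $\omega_k=\pi$, and *hidden* if it is interior to $\widehat K$. Every re-entrant corner is hidden. The convex hull enters through the following two-sided inequality of Turán type (cf. [18]), whose constant does not depend on the frequencies.

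**Lemma 2.** *If $w\in\partial\Omega$ is interior to $\widehat K$, there is a disc $D$ centred at $w$ such that $\|F\|_D\le e^{CN}\|F\|_K$ for all $F(z)=\sum_{j=1}^Na_je^{b_jz}$.*

*Proof.* The interior of $\widehat K$ is the convex hull of $\Omega$. By the Fenchel–Bunt theorem, every point in the convex hull of a connected planar set is a convex combination of two of its points. Thus $w\in[a,b]$ with $a,b\in\Omega$. Choose $\delta$ so that the closed discs of radius $3\delta$ about $a$ and $b$ lie in $\Omega$.

Given $|z-w|\le\delta$, take an arithmetic progression $z_0,\dots,z_M$ containing $z$, parallel to $b-a$, with step length $\delta/N$ and $|z_0-a|,|z_M-b|\le2\delta$. Then $M\le CN$, and the first $N$ and last $N$ points lie in $\Omega$. Put

$$P(X)=\prod_{j=1}^N\bigl(1-e^{b_j(z_1-z_0)}X\bigr),\qquad R(X)=\sum_{l=0}^MF(z_l)X^l.$$

The coefficients of $X^N,\dots,X^M$ in $PR$ vanish. The others involve only the first $N$ and last $N$ values of $F$. Writing $\|\cdot\|_1$ for the sum of the moduli of the coefficients, we get $\|PR\|_1\le2N\|P\|_1\|F\|_K$.

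The Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(Q)\le\|Q\|_1\le2^{\deg Q}\mathcal M(Q)$. Therefore $|F(z)|\le2^M\mathcal M(R)\le2N\,2^{M+N}\|F\|_K$. ∎

**Theorem 1.** *Let $g$ have the form (2) with $p\ge1$, and let $N$ be large.*

*(i) Suppose every $w_k$ is a vertex of $\widehat K$, with angle $\widehat\omega_k<\pi$ in $\widehat K$. Put $\Lambda=\sum_k\frac1{\alpha_k(\pi-\widehat\omega_k)}$. Then, for every $\phi$,*

$$E_N^\phi(g)\le C\sqrt N\,e^{-\sqrt{2\pi N/\Lambda}}.$$

*If $\Omega$ is convex and all orders are exact, then*

$$E_N^{\exp}(g)\ge N^{-C}e^{-\sqrt{2\pi N/\Lambda}}.$$

*(ii) Otherwise, for each $w_k$ that is not a vertex of $\widehat K$, put*

$$\gamma_k=\begin{cases}\alpha_k+\frac12&\text{if }w_k\text{ is flat},\\ \alpha_k(2-\omega_k/\pi)&\text{if not}.\end{cases}$$

*Then $E_N^\phi(g)\le CN^{-\min_k\gamma_k}$ for every $\phi$. Moreover, $E_N^{\exp}(g)\ge cN^{-\gamma_k}$ for every flat or hidden $w_k$ whose order is exact.*

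*Proof.* For a given singular point, let

$$G(t)=\int_0^re^{-ts}\varrho(s)\,ds.$$

This function is entire, and $|G(t)|\le C(1+|t|)^{-1-\alpha}$ in every sector $|\arg t|\le\vartheta<\pi/2$. Steps 1–3 prove the upper bounds. By Lemma 1, it suffices there to construct exponential polynomials. Steps 4–6 prove the lower bounds.

**Step 1: upper bound at a vertex of $\widehat K$.** The numbers $t$ with $\operatorname{Re}(t\zeta)\ge0$ on $K$ form a sector $|\arg t-\vartheta|\le\delta$, where $\delta=(\pi-\widehat\omega)/2$. It is contained in $|\arg t|\le(\pi-\omega)/2$. Put $f(u)=tG(t)e^{-t\zeta}$ with $t=e^{u+i\vartheta}$. Then, uniformly on $K$,

$$g_k=\int_{\mathbb R}f(u)\,du,\qquad |f(u)|\le Ce^{-\alpha\operatorname{Re}u}\quad(|\operatorname{Im}u|\le\delta).$$

We discretize with tapered nodes, as done for poles in [9, 10]. For large $m$, set

$$n=\Bigl\lceil\frac{m^2}{4\pi\delta\alpha}\Bigr\rceil,\qquad\sigma=\sqrt{\frac{4\pi\delta}\alpha},\qquad U=\sigma\sqrt{n+\tfrac12},\qquad v(u)=\frac{(U-u)^2}{\sigma^2},$$

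so that $m\le\alpha U\le m+C$. Consider the rectangle $0\le\operatorname{Re}u\le U_1:=U-\sigma/\sqrt2$, $|\operatorname{Im}u|\le\delta$. In it,

$$\operatorname{Im}v=-2(U-\operatorname{Re}u)\operatorname{Im}u/\sigma^2,$$

so $v$ is an integer only at $u_j=U-\sigma\sqrt j$, $1\le j\le n$. On the vertical sides, $\operatorname{Re}v$ is a half-integer minus $(\operatorname{Im}u)^2/\sigma^2$. Hence $\operatorname{dist}(v,\mathbb Z)\ge c$ on the whole boundary.

Let $\Gamma_\pm$ be the upper and lower halves of the boundary, oriented from $0$ to $U_1$. The residue theorem gives

$$\int_0^{U_1}f(u)\,du-\sum_{j=1}^n\frac{f(u_j)}{|v'(u_j)|}=\sum_\pm\int_{\Gamma_\pm}\frac{f(u)\,du}{1-e^{\pm2\pi iv(u)}}.$$

The sum on the left consists of $n$ exponentials in $\zeta$. On the horizontal sides the integrand is at most $Ce^{-\alpha\operatorname{Re}u}e^{-\alpha(U-\operatorname{Re}u)}\le Ce^{-m}$. The right side of the rectangle and $\int_{U_1}^\infty f$ contribute $O(e^{-m})$. The left side and $\int_{-\infty}^0f$ involve only $|t|\le1$. They define entire functions of $\zeta$, bounded near $K$ uniformly in $m$, to which (4) applies.

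Thus $g_k$ is within $Cme^{-m}$ of an exponential polynomial of order $n+O(m)$. In case (i), the total order needed for $g$ is $\Lambda m^2/(2\pi)+O(m)$. Taking $m=\sqrt{2\pi N/\Lambda}-C$ proves the upper bound in (i).

**Step 2: upper bound at a flat point.** Here $\operatorname{Re}\zeta\ge0$ on $K$. For $h>0$, put

$$S_h(\zeta)=h\sum_{j\ge1}G(jh)e^{-jh\zeta}=\int_0^r\frac{h\varrho(s)}{e^{h(s+\zeta)}-1}\,ds. \tag{5}$$

The difference $S_h-g_k$ extends holomorphically to $|\operatorname{Im}\zeta|<2\pi/h$. For small $h$ this strip contains $K$, so by (4) it suffices to approximate $S_h$.

We use a theorem of DeVore and Temlyakov [19]; see also [15, (2.6)]. A trigonometric polynomial $T$ of degree at most $M$ has an $n$-term trigonometric approximation with uniform error at most

$$Cn^{-1/2}\log^{1/2}(2+M/n)\sum_j|\widehat T(j)|.$$

Apply this on the imaginary axis to the block $2^l\le j<2^{l+1}$ of (5), whose coefficient sum is $O(2^{-l\alpha})$. Then apply the de la Vallée Poussin operator centred at frequency $3\cdot2^{l-1}$ that reproduces the block and removes all frequencies at distance at least $2^l$ from the centre. It has norm at most $3$, adds no terms, and leaves only $j>0$. By the maximum principle, the resulting error bound holds throughout $\operatorname{Re}\zeta\ge0$.

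Keep all terms with $j<2^{l_0}$, and use $\lfloor2^{l_0-\alpha(l-l_0)}\rfloor$ terms for each block $l\ge l_0$. The error on that block is at most

$$C\,2^{-l_0(\alpha+1/2)}\,2^{-\alpha(l-l_0)/2}(1+l-l_0)^{1/2},$$

also when it receives no terms. In total we use $O(2^{l_0})$ terms and make an error $O(2^{-l_0(\alpha+1/2)})$.

**Step 3: upper bound at any point.** This is the classical polynomial rate, which we include for completeness. Put $\tau=2-\omega/\pi$, and let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Schwarz reflection at the corner gives $\log|\Phi(-s)|\ge cs^{1/\tau}$ for $0<s\le r$.

The Faber polynomials $\Phi_n$ of a polygon are uniformly bounded on it [20]. Since $\Phi_n-\Phi^n$ vanishes at infinity, $|\Phi_n-\Phi^n|\le C_0$ outside $K$. Let $q_s=\Phi_n$ if $|\Phi(-s)|^n\ge2C_0$, and $q_s=1$ otherwise. Then $\|q_s\|_K/|q_s(-s)|\le Ce^{-cns^{1/\tau}}$. The function

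$$\int_0^r\frac{1-q_s(\zeta)/q_s(-s)}{s+\zeta}\,\varrho(s)\,ds$$

is a polynomial of degree less than $n$. As $|s+\zeta|\ge cs$ on $K$, it differs from $g_k$ by at most $C\int_0^rs^{\alpha-1}e^{-cns^{1/\tau}}ds\le Cn^{-\alpha\tau}$.

Dividing the $N$ units equally among $H,g_1,\dots,g_p$ and using (4) and Steps 1–3 proves the upper bound in (ii).

In the remaining steps, $F=\sum_{j=1}^Na_je^{b_jz}$ and $\varepsilon=\|g-F\|_K\le1$. Fix an integer $q>1+\max_k\alpha_k$. At a point of exact order, dominated convergence gives constants $\kappa,\kappa'\ne0$ with

$$G(t)\sim\kappa t^{-1-\alpha}\quad(t\to+\infty),\qquad \partial_\zeta^qg\sim\kappa'\zeta^{\alpha-q}\quad(\zeta\to0^+). \tag{6}$$

Also $|\partial_\zeta^qg|\le C|\zeta|^{\alpha-q}$ in $K$ near that point.

**Step 4: lower bound at a hidden point.** Put $\rho=N^{-\tau}$, and suppose that $\varepsilon=o(\rho^\alpha)$ along a sequence $N\to\infty$. Define

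$$V_N(\xi)=\rho^{q-\alpha}(\partial_\zeta^qF)(\rho(1+\xi)),\qquad|\xi|\le r_1/\rho,$$

with $r_1$ small and fixed. Lemma 2 and Cauchy's estimate give $|V_N|\le e^{CN}$.

If $|\arg\xi|\le\omega/2$, a disc of radius $c\rho$ about $\rho(1+\xi)$ lies in $K$. Hence, uniformly in this sector,

$$V_N(\xi)=\rho^{q-\alpha}(\partial_\zeta^qg)(\rho(1+\xi))+o(1),$$

and in particular $|V_N|\le C$ there. The complementary sector has opening $\tau\pi$. The harmonic measure of its circular arc at $\xi$ is at most $C(\rho|\xi|)^{1/\tau}=C|\xi|^{1/\tau}/N$. By the two-constants theorem, $|V_N(\xi)|\le C\exp(C|\xi|^{1/\tau})$.

A subsequence therefore converges to an entire function. By (6), the limit equals $\kappa'(1+\xi)^{\alpha-q}$ for $\xi>0$, and hence for $\xi>-1$. This is unbounded near $-1$, a contradiction. Thus $\varepsilon\ge cN^{-\alpha\tau}$.

**Step 5: lower bound at a flat point.** Multiply $g$ by a constant so that $\kappa=1$. Take $0<a\le r$ such that $g-g_k$ is holomorphic in $|\zeta|<2a$, and put $h=\pi/a$. Choose $j_0$ with $\operatorname{Re}G(jh)\ge cj^{-1-\alpha}$ for $j>j_0$, and let $S$ be the part of the series (5) with $j>j_0$. Then $g-S$ is holomorphic in $|\zeta|<2a$. Let $P$ be its Taylor polynomial of degree $N-1$.

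Let $T$ and $T'$ be the integral operators on $L^2(0,a)$ with kernels $S(i(x-y))$ and $(F-P)(i(x-y))$. Then, in the Hilbert–Schmidt norm,

$$\|T-T'\|_{HS}\le C\bigl(\varepsilon+(2/3)^N\bigr),\qquad\operatorname{rank}T'\le2N.$$

With $e_j(x)=e^{-ijhx}$, we have $\langle Tv,v\rangle=h\sum_{j>j_0}G(jh)|\langle v,e_j\rangle|^2$. The $e_j$ with even $j$ are orthogonal. On the span of the first $3N$ of them with $j>j_0$, it follows that $\operatorname{Re}\langle Tv,v\rangle\ge cN^{-1-\alpha}\|v\|^2$.

This span contains $N$ orthonormal vectors annihilated by $T'$. Hence $\|T-T'\|_{HS}^2\ge cN^{-1-2\alpha}$, and $\varepsilon\ge cN^{-\alpha-1/2}$.

**Step 6: lower bound on a convex polygon.** Let $m$ be a large integer and $r_1<1$ a small fixed number. For each $k$, put

$$\vartheta=\frac\omega2-\frac1m,\qquad I=\pi(\pi-2\vartheta),\qquad\sigma=2\sqrt{I/\alpha},\qquad n=\Bigl\lfloor\frac{m^2}{4\alpha I}\Bigr\rfloor,$$

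$$X_k=\{r_1e^{-\sigma(\sqrt n-\sqrt j)\pm i\vartheta}:1\le j\le n\},\qquad B_\xi(\zeta)=\prod_{\eta\in X_k\setminus\{\xi\}}\frac{\zeta-\eta}{\zeta+\overline\eta}.$$

We claim that

$$|\xi|^\alpha|B_\xi(\xi)|^2\ge ce^{-m}\qquad(\xi\in X_k). \tag{7}$$

The point $\overline\xi$ contributes $O(1)$ to $-\log|B_\xi(\xi)|$. A conjugate pair of modulus $e^v|\xi|$, $v\ne0$, contributes

$$\Theta(v)=\frac12\log\frac{(\cosh v+\cos2\vartheta)(\cosh v+1)}{(\cosh v-1)(\cosh v-\cos2\vartheta)}=2\sum_{l\ge1\text{ odd}}\frac{1+\cos2l\vartheta}{l}\,e^{-l|v|}.$$

This function decreases exponentially in $|v|$, and termwise integration gives $\int_{\mathbb R}\Theta=I$. If $\xi$ has index $j$, monotonicity yields

$$-\log|B_\xi(\xi)|\le C+\int_0^\infty\Theta\bigl(\sigma(\sqrt t-\sqrt j)\bigr)dt\le C+\frac{2I\sqrt j}\sigma=C+\frac{\alpha\sigma\sqrt j}2.$$

Since $\alpha\sigma\sqrt n\le m$, (7) follows.

The sets $X_k$ contain $\Lambda m^2/(2\pi)-O(m)$ points in total. Choose $m=\sqrt{2\pi N/\Lambda}+O(1)$ so that this number exceeds $N+2pm$. Put $x_{k,\xi}=w_k/2+e^{i\theta_k}\xi$. There are numbers $c_{k,\xi}$, not all zero, with

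$$\sum_{k,\xi}c_{k,\xi}e^{b_jx_{k,\xi}}=0\quad(1\le j\le N),\qquad\sum_{\xi\in X_k}c_{k,\xi}\xi^\nu=0\quad(0\le\nu<2m,\ 1\le k\le p). \tag{8}$$

With $\mu_l=(-e^{i\theta_l})^q/\kappa_l$, define

$$\mathcal Lf=\sum_{k,\xi}\sum_{l,\eta}\mu_l\,c_{k,\xi}\overline{c_{l,\eta}}\,f^{(q)}(x_{k,\xi}+x_{l,\overline\eta}),\qquad Z=\sum_{k,\xi}|c_{k,\xi}||\xi|^{-q/2},$$

where the derivative is in $z$. By (8), $\mathcal LF=0$.

The point $2x_{k,\xi}$ lies in $\Omega$ at distance at least $c|\xi|/m$ from the boundary. By convexity, $x_{k,\xi}+x_{l,\overline\eta}$ lies at distance at least $c|\xi\eta|^{1/2}/m$. Cauchy's estimate for $g-F$ gives

$$|\mathcal Lg|\le C\varepsilon m^qZ^2. \tag{9}$$

We now bound $\mathcal Lg$ from below. For $k\ne l$, the midpoint of $w_k$ and $w_l$ is not a vertex, so $g$ is holomorphic near it. For small $r_1$, Taylor expansion in $\xi$ and the moment conditions in (8) show that these terms contribute $O(e^{-2m}Z^2)$.

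For $k=l$, put $s_k=q-\alpha_k>1$. Let $\lambda_k(t)=t^{1+\alpha_k}G_k(t)/\kappa_k$ for large $t$, and $\lambda_k(t)=1$ otherwise. By (6), we can arrange that $\lambda_k$ is bounded and $\operatorname{Re}\lambda_k\ge1/2$. The difference

$$\mu_kg^{(q)}-\int_0^\infty\lambda_k(t)t^{s_k-1}e^{-t\zeta_k}dt$$

is holomorphic near $w_k$, so it too contributes $O(e^{-2m}Z^2)$. Taking real parts and using (9),

$$\sum_kJ_k^2\le C(\varepsilon m^q+e^{-2m})Z^2,\qquad J_k^2:=\int_0^\infty\Bigl|\sum_\xi c_{k,\xi}e^{-t\xi}\Bigr|^2t^{s_k-1}dt. \tag{10}$$

Finally, $J_k^2=\Gamma(s_k)\sum_{\xi,\eta}c_{k,\xi}\overline{c_{k,\eta}}(\xi+\overline\eta)^{-s_k}$. Up to a constant, $(\zeta+\overline\eta)^{-s_k}$ is the reproducing kernel of the Bergman space on $\operatorname{Re}\zeta>0$ with weight $(\operatorname{Re}\zeta)^{s_k-2}$. So the functional $f\mapsto\sum_\xi c_{k,\xi}f(\xi)$ has norm $CJ_k$ on that space. Test it on $B_\xi(\zeta)(\zeta+\overline\xi)^{-s_k}$. Since $|B_\xi|\le1$, we obtain

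$$|c_{k,\xi}|\,|B_\xi(\xi)|\,|\xi|^{-s_k/2}\le CJ_k.$$

By (7), $|c_{k,\xi}||\xi|^{-q/2}\le Ce^{m/2}J_k$, and so $Z^2\le Cm^4e^m\sum_kJ_k^2$. As $Z>0$, (10) gives $1\le Cm^4e^m(\varepsilon m^q+e^{-2m})$. Hence $\varepsilon\ge cm^{-q-4}e^{-m}$, which completes the proof. ∎

**Remark 1.** The lower bounds cannot hold for every $\phi$. If $\phi$ is a Birkhoff universal function, whose translates are dense among entire functions, then $E_1^\phi(g)=0$. Wherever the two bounds match, Theorem 1 gives the best rate valid for all admissible activations.

### 3.2 Exponential convergence of deep networks

A deep network can compute the logarithm at each corner and then generate the singular powers from it.

**Theorem 2.** *Let $p\ge0$, and let $g\in C(K)$ be holomorphic near $K\setminus\{w_1,\dots,w_p\}$. Suppose that $g=A_k(\log\zeta_k)$ near each $w_k$, with $A_k$ expandable. Then, for every entire non-polynomial $\phi$ and every large $L$, there is $F\in\mathcal N_{L,5}(\phi)$ such that*

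$$\|g-F\|_K\le Ce^{-cL},\qquad|g^{(j)}(z)-F^{(j)}(z)|\le C_je^{-cL}d(z)^{-j}$$

*for all $j\ge1$ and $z\in K\setminus\{w_1,\dots,w_p\}$. The constants do not depend on $\phi$.*

*Proof.* It suffices to prove the uniform bound. Indeed, the hypotheses also hold on a slightly larger polygon $\Omega'$ with the same singular points and bisectors and with larger angles, chosen so that $\operatorname{dist}(z,\partial\Omega')\ge c\,d(z)$ on $K$. The uniform bound on $\overline{\Omega'}$ and Cauchy's estimate then give the derivative bounds.

Shrink $r$ so that the second line of (3) holds for every $A_k$ on $\Pi=\{\operatorname{Re}y\le\log2r,\ |\operatorname{Im}y|\le4\}$. From each $w_k$ draw a simple polygonal cut to infinity. Let it begin with the slit $\zeta_k\in[-r,0]$ and then avoid $K$ and all discs $|\zeta_l|\le r$. Let $\ell_k$ be the branch of $\log\zeta_k$ off this cut that is principal near $w_k$.

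**Step 1: from local expansions to a global approximation.** On the slit disc $|\zeta_k|\le r$, the function $(A_k-Q_{k,m})(\ell_k)$ is bounded by $Ce^{-m}|\zeta_k|^\beta$. Cauchy's formula writes it as $v_k+h_k$, where $v_k$ is the integral over the slit and $h_k$ the integral over the circle.

The function $v_k$ is holomorphic off the slit. It is $O(e^{-m})$ on $K$, because $|s+\zeta_k|\ge cs$ there, and also at any fixed distance from the slit. The function $h_k$ is holomorphic and $O(e^{-m})$ on $|\zeta_k|\le r/2$. Consider

$$H_m=g-\sum_k\bigl(Q_{k,m}(\ell_k)+v_k\bigr).$$

Near $w_k$ it equals $h_k-\sum_{l\ne k}(Q_{l,m}(\ell_l)+v_l)$. So $H_m$ is holomorphic on a neighbourhood of $K$ independent of $m$, and by (3) it is bounded there by $e^{Cm}$. By (4), there is a polynomial $P_m$ of degree $O(m)$ with

$$\Bigl|g-P_m-\sum_kQ_{k,m}(\ell_k)\Bigr|\le Ce^{-m}\quad\text{on }K\setminus\{w_1,\dots,w_p\}. \tag{11}$$

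**Step 2: computing the logarithm.** We combine Newton's method with Runge's device of moving a singularity in small steps. Fix a singular point and a small $\delta>0$. For $a\ne0$ on the cut, let $\ell^a$ be the branch of $\log(\zeta-a)$ on $K$ obtained from $\ell$ by continuity in $a$.

We have $|\partial_a\ell^a|\le1/\operatorname{dist}(a,K)$ and $\operatorname{dist}(-s,K)\ge cs$ for $0<s\le r$. Hence there are points $a_0,\dots,a_n=-\delta$ on the cut, with $n=O(\log(1/\delta))$, such that $\|\ell^{a_{j+1}}-\ell^{a_j}\|_K\le1/8$. We take $a_0$ fixed and so far away that $\ell^{a_0}$ is within $1/8$ of a constant $y_0$. Define

$$y_j=y_{j-1}-1+(\zeta-a_j)e^{-y_{j-1}}. \tag{12}$$

If $x=y_{j-1}-\ell^{a_j}$, then $y_j-\ell^{a_j}=x-1+e^{-x}$, which has modulus at most $|x|^2$ for $|x|\le1$. By induction, $|x|\le1/4$ and $\|y_j-\ell^{a_j}\|_K\le1/16$ at every step. Repeating (12) with $a_j=-\delta$ squares the error each time. After $O(\log(1/\delta))$ steps in all, we obtain an entire function $Y$ with $\|Y-\ell^{-\delta}\|_K\le\delta$.

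We compare $Q_m(Y)$ with $Q_m(\ell)$ on $K$.

- If $|\zeta|\ge\sqrt\delta$, then $|Y-\ell|\le3\sqrt\delta$. By (3) and Cauchy's estimate, $|Q_m'|\le e^{Cm}$ within distance $1/4$ of $\ell(K\setminus\{w\})$. The difference is at most $3e^{Cm}\sqrt\delta$.
- If $0<|\zeta|<\sqrt\delta$, then $Y$ and $\ell$ lie in $\Pi$ and have real parts at most $1+\frac12\log\delta$. By (3), both values are within $C\delta^{\beta/2}$ of $A_\infty$.

Take $\delta=e^{-C_1m}$ with $C_1$ large. Then each $Y_k$ costs $O(m)$ steps, and (11) and continuity give

$$\Bigl\|g-P_m-\sum_kQ_{k,m}(Y_k)\Bigr\|_K\le Ce^{-m}. \tag{13}$$

**Step 3: realization by a network.** Since $Y_k(K)$ is compact, we may replace $Q_{k,m}$ in (13) by a sum of $O(m)$ exponentials. As in the register construction for narrow networks [21], we store three numbers $(z,y,S)$. Starting from $(z,0,0)$, the approximant is computed in $S$ by $O(m)$ updates of the forms

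$$S\leftarrow zS+c,\qquad y\leftarrow c,\qquad y\leftarrow y-1+(\zeta_k-a)e^{-y},\qquad S\leftarrow S+ce^{\lambda y}.$$

The first evaluates $P_m$ by Horner's rule. The others compute each $Y_k$ and add its contribution. As $t\to0$,

$$\frac{e^{tu}-1}t\to u,\qquad\frac{e^{tu-y}-e^{-y}}t\to ue^{-y},\qquad\frac{e^{t(z+S)}-e^{tz}-e^{tS}+1}{t^2}\to zS.$$

These expressions use one, two and three exponential units. So every update, including the copying of the stored numbers, needs at most five. By Lemma 1, it is a locally uniform limit on $\mathbb C^3$ of maps with one hidden layer of five $\phi$-units.

Locally uniform convergence is preserved under composition, and consecutive affine maps merge. Thus the approximant is a uniform limit on $K$ of networks of width five and depth at most $C_2m$. Take $m=\lfloor L/C_2\rfloor$, and add identity updates to reach depth $L$. ∎

**Remark 2.** Every compact subset of a simply-connected domain lies in a polygon whose closure is in that domain. The setting of [2] is therefore the case $p=0$, in which Lemma 1 and (4) give $E_N^\phi(g)\le Ce^{-cN}$. Theorem 2 shows that deep networks keep this type of rate in the presence of corner singularities.

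## 4 Benchmark examples

### 4.1 The L-shaped domain

Let $g=\zeta^{2/3}$ at the re-entrant corner of an L-shaped domain. This point is hidden and has angle $3\pi/2$, so Theorem 1 gives

$$cN^{-1/3}\le E_N^{\exp}(g)\le CN^{-1/3}.$$

A shallow exponential network thus needs order $\varepsilon^{-3}$ parameters for accuracy $\varepsilon$, however it is trained. Rational functions need degree at least $c|\log\varepsilon|^2$, already on a segment ending at the corner [7]. By Theorem 2, a deep network needs only $O(|\log\varepsilon|)$ parameters.

### 4.2 Plane elasticity with irregular boundary conditions

Write the displacement $u=u_x+iu_y$ of a homogeneous isotropic body without body forces as

$$2\mu u=\varkappa\varphi-z\overline{\varphi'}-\overline\psi,$$

where $\mu$ is the shear modulus and $\varkappa>1$ is the Kolosov constant. The stress $\boldsymbol\sigma$ depends real-linearly on $\varphi'$ and $\overline z\varphi''+\psi'$ [1].

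Let the points $w_k$ include all vertices. On each segment between consecutive points, prescribe either the displacement or the traction, with data real-analytic on the closed segment. No compatibility of the tractions is required. We assume that $u$ is smooth on $K\setminus\{w_1,\dots,w_p\}$ and that, for some $\beta\in(0,1)$,

$$|\nabla^ju|\le C_j\,d^{\beta-j}\qquad(j\ge1). \tag{14}$$

This is the usual corner regularity of finite-energy solutions [22, 23]. The setting includes the clamped plate under shear of [2].

The potential $\psi$ may be unbounded at a corner. We therefore fix a polynomial $P$ with $P(w_k)=\overline{w_k}$ and use $\chi=\psi+P\varphi'$ as the second unknown.

**Theorem 3.** *The functions $\varphi$ and $\chi$ satisfy the hypotheses of Theorem 2. For every large $L$ there are $\varphi_{NN},\chi_{NN}\in\mathcal N_{L,5}(\phi)$ such that the fields generated by $\varphi_{NN}$ and $\psi_{NN}=\chi_{NN}-P\varphi_{NN}'$ satisfy*

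$$|u-u_{NN}|+d\,|\boldsymbol\sigma-\boldsymbol\sigma_{NN}|\le Ce^{-cL}\quad\text{on }K\setminus\{w_1,\dots,w_p\}.$$

*Proof.* The estimate follows from the first assertion and Theorem 2, because $|\overline z-P(z)|\le C\,d(z)$ and

$$2\mu u=\varkappa\varphi-(z-\overline P)\overline{\varphi'}-\overline\chi,\qquad\overline z\varphi''+\psi'=(\overline z-P)\varphi''+\chi'-P'\varphi'.$$

For the first assertion we use reflection and Kondrat'ev's transform method [22], keeping track of the size of the remainder.

**Continuation.** On each segment the boundary condition reads $k\varphi+z\overline{\varphi'}+\overline\psi=f$, with $f$ analytic and $k\in\{1,-\varkappa\}$ [1]. Its form is unchanged under

$$z=w+e^{i\theta}\zeta,\qquad\varphi_1=e^{-i\theta}\varphi,\qquad\psi_1=e^{i\theta}(\psi+\overline w\varphi').$$

Write $A^*(y)=\overline{A(\overline y)}$. If the segment lies on the real $\zeta$-axis, the conjugate condition is $k\varphi_1^*+\zeta\varphi_1'+\psi_1=f^*$. By Morera's theorem, it continues first $\varphi_1$ and then $\psi_1$ across the open segment.

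At a point $w$, put $A(y)=\varphi_1(e^y)$ and $B(y)=\psi_1(e^y)$. With $u_1=e^{-i\theta}u$,

$$2\mu\,\partial_\zeta u_1=\varkappa\varphi_1'-\overline{\varphi_1'},\qquad2\mu\,\partial_{\overline\zeta}u_1=-\zeta\overline{\varphi_1''}-\overline{\psi_1'}.$$

By (14), after subtracting constants, $A$, $B$ and all their derivatives are $O(e^{\beta\operatorname{Re}y})$ for $|\operatorname{Im}y|\le\omega/2$. On the lines $\operatorname{Im}y=\pm\omega/2$, the conjugate boundary conditions become

$$k_\pm A^*(y\mp i\omega)+e^{\mp i\omega}A'(y)+B(y)=f_\pm(e^y), \tag{15}$$

with $f_\pm$ holomorphic near $0$ and $f_\pm(0)=0$.

Solving (15) for $A^*$ extends $A$ to a half-strip wider by $\omega$ on each side. Solving it for $B$ then does the same for $B$. By iteration, both functions extend to a left half-plane, (15) holds throughout it, and the bounds persist on every horizontal half-strip. After a real translation of $y$, we may assume that the half-plane contains $\operatorname{Re}y\le0$ and that $f_\pm$ are holomorphic near the closed unit disc.

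**Transform.** Subtracting the two equations (15) gives

$$k_+A^*(y-i\omega)-k_-A^*(y+i\omega)-2i\sin\omega\,A'(y)=(f_+-f_-)(e^y).$$

Eliminating $A^*$ between this equation and its starred version, we obtain

$$(k_+^2+k_-^2)A(y)-k_+k_-\bigl(A(y+2i\omega)+A(y-2i\omega)\bigr)-4\sin^2\omega\,A''(y)=\sum_{n\ge1}h_ne^{ny},$$

with $\sum|h_n|<\infty$. Let $\widehat A(\lambda)=\int_{-\infty}^0A(y)e^{-\lambda y}dy$, which is holomorphic for $\operatorname{Re}\lambda<\beta$. The transforms of $A''$ and $A(\cdot+ib)$ are

$$\lambda^2\widehat A+A'(0)+\lambda A(0)\qquad\text{and}\qquad e^{ib\lambda}\widehat A+\int_0^{ib}A(t)e^{\lambda(ib-t)}dt.$$

Consequently,

$$\Delta(\lambda)\widehat A(\lambda)=E(\lambda)+\sum_{n\ge1}\frac{h_n}{n-\lambda},\qquad\Delta(\lambda)=k_+^2+k_-^2-2k_+k_-\cos2\omega\lambda-4\lambda^2\sin^2\omega.$$

Here $\Delta$ is the characteristic function of Williams [24]. The function $E$ is entire, and integration by parts gives $|E(\lambda)|\le C(|\lambda|+e^{2\omega|\operatorname{Im}\lambda|}/|\lambda|)$ for $|\lambda|\ge1$.

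Two facts follow. First, for large $\lambda$ with $|\operatorname{Im}\lambda|\ge\operatorname{Re}\lambda\ge0$, we have $|\Delta|\ge ce^{2\omega|\operatorname{Im}\lambda|}$, and so $\widehat A=O(1/|\lambda|)$. Second, $\widehat A$ is a quotient of entire functions of exponential type, with denominator $\Delta(\lambda)\sin\pi\lambda$. A non-zero entire function of exponential type has $O(m)$ zeros in $|\lambda|\le2m$, and has modulus at least $e^{-Cm}$ on some circle $|\lambda|=R_m\in[m,2m]$ [25]. On that circle, $|\widehat A|\le e^{Cm}$.

**Expansion.** Put

$$Q_m(y)=-\frac1{2\pi i}\oint_{|\lambda|=R_m}\widehat A(\lambda)e^{\lambda y}d\lambda.$$

By the residue theorem this is an exponential polynomial of order $O(m)$, and it satisfies the first line of (3).

For real $y<0$, Fourier inversion expresses $A(y)$ as an integral over the imaginary axis. By Jordan's lemma we may move the contour to $\Gamma_m$, the boundary of $\{|\lambda|\ge R_m,\ |\arg\lambda|\le\pi/4\}$. For large $m$, the poles crossed are exactly those in $|\lambda|<R_m$. Hence

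$$A(y)-Q_m(y)=\frac1{2\pi i}\int_{\Gamma_m}\widehat A(\lambda)e^{\lambda y}d\lambda.$$

For $\operatorname{Re}y<0$ and $|\operatorname{Im}y|\le R$, the integrand is at most $\exp\bigl(|\lambda|(C+R+\operatorname{Re}y/\sqrt2)\bigr)$. This is at most $e^{-2|\lambda|+\operatorname{Re}y}$ when $\operatorname{Re}y\le-C_R$ with $C_R$ large. The identity extends to that half-strip by analyticity and gives the second line of (3). So $A$ is expandable.

Expandable functions form a linear space containing $f_\pm(e^y)$. It is closed under translation, differentiation, starring and multiplication by $e^y$. By (15), $B$ is expandable. Finally, up to additive constants,

$$\varphi=e^{i\theta}A,\qquad\chi=e^{-i\theta}B+\frac{P(z)-\overline w}{\zeta}\,A',$$

and the last coefficient is a polynomial in $\zeta=e^y$. ∎

## 5 Conclusions and outlook

The smoothness of holomorphic networks does not prevent them from resolving corner singularities. For one hidden layer with exponential activation, the obstruction is geometric. Convergence is root-exponential at vertices of the convex hull and algebraic at flat and hidden points. Deep networks of width five converge exponentially up to the boundary on every polygon, for every entire non-polynomial activation, and the elastic potentials belong to the class covered.

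These results concern approximation only. The constructions use limits of networks, so they give no bound on the weights and no guarantee for training. It also remains to determine the best rate at a re-entrant corner for a fixed depth $L\ge2$, and the exact shallow rate at a corner lying inside a side of the convex hull.
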